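# Optimal Herding for Every Set in a UMD Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herding seeks a sequence of data points whose first $t$ terms have average within $\alpha/t$ of the data mean. Harvey and Samadi asked for the best $\alpha$ as a function of the dimension, the number of points, or the set $\mathcal X$ from which they come. We study the dependence on $\mathcal X$, and we let the norm vary too.

For expected error we determine $\alpha$, up to a constant factor, for every bounded subset of every UMD Banach space. These spaces include $L_p$ and the Schatten classes for $1<p<\infty$. The answer is the largest Gaussian sum of residuals in a Gram–Schmidt process run on points of $\mathcal X$. No factor depending on the dimension or the number of points is lost. In Hilbert space we also give a polynomial-time algorithm that attains this bound at all times simultaneously, using only inner products.

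**Keywords:** Herding, Steinitz lemma, discrepancy theory, martingale inequalities

## 1. Introduction

Independent samples estimate a mean with error of order $1/\sqrt t$. Herding (Welling (2009); Chen et al. (2010)) tries to achieve $1/t$ by making later samples correct the errors of earlier ones. Its classical analysis requires a ball around the mean inside the convex hull of the data, a condition that fails for the usual infinite-dimensional kernels (Bach et al. (2012)).

Harvey and Samadi (2014) asked what an arbitrary algorithm can achieve. For $n$ points in the Euclidean unit ball of $\mathbb R^d$ they obtained error $O(\sqrt d\log^{2.5}(n)/t)$ in polynomial time, and they proved a lower bound of $\Omega(\sqrt d/t)$. A recent preprint (OpenAI (2026)) removes the logarithms by a non-algorithmic argument.

These results describe the ball. Feature maps usually have infinite-dimensional images that look nothing like a ball. Moreover, the worst integration error over a class of functions is a norm that need not be Euclidean. We therefore want to know which property of a set, in a given norm, makes the rate $1/t$ possible.

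We show that one geometric quantity decides the matter. The upper bound comes from repeatedly subdividing time and distributing the points at random, with a small bias that cancels earlier errors. The lower bound comes from data sets whose points occur at widely separated frequencies.

### 1.1. Outline

Section 2 states the results and reviews earlier work and tools. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 lists what remains open. The appendices prove the main geometric lemma and a formula for Hilbert space.

## 2. Formal Definitions and Main Results

Throughout, $\mathcal B$ is a real Banach space and $\mathcal X\subset\mathcal B$ has diameter $0<D<\infty$. For a random vector $Y$ we put $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. The letters $g_k$ and $\epsilon_k$ denote independent standard Gaussians and uniform signs. Constants denoted by $C$ or hidden by $\lesssim$ and $\asymp$ depend only on $\mathcal B$ and $q$. In statements about Hilbert space they are universal.

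### 2.1. Sampling Problem

**Definition 1 (Sampling Problem)** *A data set is a list $x_1,\dots,x_n\in\mathcal X$, with repetitions allowed. Let $\mu$ be its mean. A sampler produces a random infinite sequence $X_1,X_2,\dots$ of points from the list. Put $S_t=\sum_{s\le t}(X_s-\mu)$. For $1<q\le\infty$, let $\alpha_q(\mathcal X)$ be the infimum of those $\alpha$ for which every data set has a sampler with $\|S_t\|_q\le\alpha$ for all $t$.*

The case $q=\infty$ is the problem of Harvey and Samadi, taken over all data sets from $\mathcal X$. The case $q=2$ measures root mean square error at each time.

**Question 2** *How does $\alpha_q(\mathcal X)$ depend on $\mathcal X$?*

**Definition 3** *The Gram–Schmidt width of $\mathcal X$ is*
$$G(\mathcal X)=\sup_{N,\ z_0,\dots,z_N\in\mathcal X}\ \inf\Big\{\Big\|\sum_{k=1}^N g_kr_k\Big\|_2:\ r_k\in z_k-\operatorname{aff}(z_0,\dots,z_{k-1})\Big\}.$$

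Taking $N=1$ shows that $G(\mathcal X)\ge D$. We abbreviate $G(\mathcal X)$ to $G$.

A space is *UMD* if changing the signs of the differences of a martingale changes its $L_2$ norm by at most a fixed factor. The same then holds in $L_q$ for $1<q<\infty$. Examples are Hilbert spaces and, for $1<p<\infty$, the spaces $L_p$, the Sobolev spaces $W^{k,p}$ and the Schatten classes.

**Theorem 4** *Let $\mathcal B$ be a UMD space and $1<q<\infty$. For every bounded $\mathcal X\subset\mathcal B$,*
$$\alpha_q(\mathcal X)\asymp G(\mathcal X).$$
*The upper bound is attained by repeating a random permutation of the data, in which each $X_t$ is uniformly distributed on the data.*

Thus expected error $O(1/t)$ is possible uniformly over data sets exactly when $G<\infty$. In $L_p$ the Gaussian sum in Definition 3 is equivalent to the norm of the function $(\sum_k r_k^2)^{1/2}$.

In Hilbert space, $G^2$ is the supremum of $\sum_k\operatorname{dist}(z_k,\operatorname{aff}(z_0,\dots,z_{k-1}))^2$, and we can prove more. Let $d_k(\mathcal X)$ be the Kolmogorov width, that is, the infimum of $\sup_{x\in\mathcal X}\operatorname{dist}(x,F)$ over affine subspaces $F$ of dimension at most $k$.

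**Theorem 5** *Let $\mathcal B$ be a Hilbert space. There is a randomized polynomial-time algorithm that, given the Gram matrix of a data set, finds with probability at least $1/2$ an ordering with $\max_t\|S_t\|\lesssim G(\mathcal X)$. Moreover,*
$$\alpha_\infty(\mathcal X)\asymp\alpha_2(\mathcal X)\asymp G(\mathcal X)\asymp\Big(\sum_{k\ge0}d_k(\mathcal X)^2\Big)^{1/2}.$$

The algorithm does not need to know $\mathcal X$, so it is optimal for all sets at once. In $\mathbb R^d$ its error is $O(D\sqrt d/t)$.

### 2.2. Discrepancy Theory

Ordering vectors so that their partial sums stay small is the problem of Steinitz (1913). The usual approach first finds signs that keep partial sums small, and then applies the transference theorem of Chobanyan (1994). For the Euclidean ball, Banaszczyk (2012) obtained $O(\sqrt d+\sqrt{\log n})$ in this way, and OpenAI (2026) obtained $O(\sqrt d)$. Dutta et al. (2026) attain $O(\sqrt d)$ efficiently when $d\gtrsim\log^7n$.

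For balancing a single sum, the dependence on the set and the norm is known up to polylogarithmic factors (Nikolov and Talwar (2015); Dadush et al. (2018)). Discrepancy methods also give kernel coresets (Dwivedi and Mackey (2024)). We use none of these theorems.

We do borrow several ideas:

- Our subdivision is corner cutting in the sense of Chaikin (1974). Russo and Wei (2026) use recursive splitting of time for an online Steinitz problem.
- Feedback against accumulated error appears in Alweiss et al. (2021) and in OpenAI (2026).
- Passing from a game to a martingale by minimax is standard in online learning (Rakhlin et al. (2015)).
- The lower bound adapts the method of Roth (1954).

We quote the following facts. For (i) see Hytönen et al. (2016–17). Part (ii) is in McConnell (1989). Part (iii) follows from Lemma 3.1 of Hytönen and Veraar (2009), since UMD spaces have finite cotype. Part (iv) is in Pisier (1986).

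**Fact 6** *Let $\mathcal B$ be UMD and $1<q<\infty$.*

*(i) The dual of $\mathcal B$ is UMD, and $\|\sum\epsilon_kr_k\|_q\asymp\|\sum g_kr_k\|_q\asymp\|\sum g_kr_k\|_2$.*

*(ii) Let $f_l$ be $\mathcal F_{l+1}$-measurable with $\mathbb E[f_l\mid\mathcal F_l]=0$. Given the whole filtration, draw the $\tilde f_l$ independently, each from the law of $f_l$ given $\mathcal F_l$. Then $\|\sum\tilde f_l\|_q\lesssim\|\sum f_l\|_q$.*

*(iii) If $q$ is large enough and the random scalars $(a_k)$ are independent of $(g_k)$, then $\|\sum g_ka_kr_k\|_q\lesssim\max_k\|a_k\|_q\,\|\sum g_kr_k\|_2$.*

*(iv) If $F:\mathbb R^N\to\mathcal B$ is Lipschitz and $\mathbb EF(g)=0$, then $\|F(g)\|_q\le\frac\pi2\|F'(g)g'\|_q$, where $g'$ is an independent copy of $g$.*

We always work in the finite-dimensional span of the vectors at hand. It and its dual inherit these constants.

For vectors $(v_u)_{u\in I}$, define the zonotope and its support function
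$$Z(I)=\Big\{\sum_{u\in I}b_uv_u:|b_u|\le1\Big\},\qquad h_I(y)=\sum_{u\in I}|\langle y,v_u\rangle|.$$

The next lemma is a form of the usual contraction principle.

**Lemma 7** *Let the $\xi_u\in[-1,1]$ be independent with mean zero. Let $\Phi$ be convex and nondecreasing, and let $\varphi(a)=a$ or $\varphi(a)=|a|$. For any bounded function $\psi$ on a bounded set of $y$'s,*
$$\mathbb E\,\Phi\Big(\sup_y\sum_u\xi_u\varphi(\langle y,v_u\rangle)-\psi(y)\Big)\le\mathbb E\,\Phi\Big(\sup_y\sum_u\epsilon_u\langle y,v_u\rangle-\psi(y)\Big).$$

**Proof** Each $\xi_u$ is a conditional mean of a uniform sign, so Jensen's inequality replaces $\xi$ by $\epsilon$. Now remove the absolute values one at a time. For functions $a,b$ of $y$, the larger of the two numbers $\sup(b\pm a)$ equals $\sup(b+|a|)$, and the smaller is at least $\sup(b-|a|)$. ■

The geometry enters through the following lemma, which is proved in Appendix A.

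**Lemma 8 (Absorption Lemma)** *Let $K_1,\dots,K_r$ be disjoint finite sets indexing vectors $v_u$ in a UMD space. Suppose that their norms and their Gram–Schmidt width are at most $G$. Let $\theta>0$ and $q<\infty$. Then there are odd functions $\phi_l$ of $(\epsilon_u)_{u\in K_l}$, with values in $\theta Z(K_l\cup\dots\cup K_r)$, such that*
$$\Big\|\sum_l\Big(\sum_{u\in K_l}\epsilon_uv_u-\phi_l\Big)\Big\|_q\le C_\theta\,G.$$
*If $K_l$ is a singleton, it may be omitted from the union for $\phi_l$.*

## 3. Main Upper Bounds

### 3.1. Subdividing time

Fix vectors $v_1,\dots,v_n$. An *item* is a pair $u=(i,r)\in\{1,\dots,n\}\times\mathbb Z$, and it carries the vector $v_u=v_i$. At level $l$ the items occupy *cells* indexed by $\mathbb Z$. At level $0$, item $(i,r)$ is in cell $r$. We make all choices for one period and copy them, so $(i,r+1)$ is always $8^l$ cells to the right of $(i,r)$.

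The *cut* between cells $a$ and $a+1$ is identified with the number $c=(a+\frac12)8^{-l}$. Let $\chi_l(u,c)$ indicate that $u$ is left of $c$. The error at $c$ is
$$w_l(c)=\sum_u\big(\chi_l(u,c)-\chi_0(u,\tfrac12)\big)v_u-(c-\tfrac12)\sum_iv_i .$$
It has period $1$, and $w_0=0$. Sorting the items by cell, and by $i$ within a cell, gives a sequence of period $n$. Any $n$ consecutive terms form a permutation of the vectors.

Let $\mathcal S$ denote linear interpolation from the cuts of one level to those of the next. Cell $a$ is the *parent* of the eight new cuts between its two bounding cuts. Their relative positions $\lambda_c$ are $\frac1{16},\frac3{16},\dots,\frac{15}{16}$.

Put $\eta=10^{-4}$. To *split* a set of items in cell $a$ with biases $b_u(c)\in[-\eta,\eta]$, send each independently to one of the cells $8a-4,\dots,8a+4$, so that
$$\Pr(u\text{ lands left of }c)=\lambda_c+b_u(c).$$
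This produces nine *parts*. The seven inner parts have probabilities within $2\eta$ of $1/8$, and their cells receive split items from no other cell. The two outer parts have probabilities within $2\eta$ of $1/16$.

Let $\xi_u(c)=\chi_{l+1}(u,c)-\lambda_c-b_u(c)$, which has mean zero. If all items are split in step $l$, then
$$w_{l+1}=\mathcal Sw_l+\beta_l+\nu_l,\qquad\beta_l(c)=\sum_ub_u(c)v_u,\qquad\nu_l(c)=\sum_u\xi_u(c)v_u,\tag{1}$$
where the sums run over the parent of $c$.

The *window* of $a$ consists of the cells $a-1,a,a+1$. We will use the following nesting property.

(N) If $|a'-8a|\le4$, then the window of $a'$ receives split items only from the window of $a$.

### 3.2. Bounding $\alpha_q$

**Theorem 9** *In a UMD space, $\alpha_q(\mathcal X)\lesssim G$ for $1<q<\infty$.*

**Proof sketch.** The error at a cut is an average over paths through coarser cuts. By duality, good biases exist unless some martingale correlates with the noise $\nu_l$ more than the biases can repay. Along a random path, a constant fraction of the items leaves for good at each step. We charge the noise to those items and apply Lemma 8.

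**Proof** Take $v_i=(x_i-\mu,D)$ in $\mathcal B\oplus\mathbb R$ with the maximum norm. These vectors have norm $D$ and Gram–Schmidt width at most $G$. We split all items for $L$ steps, where $L$ is large in terms of $n$ and $q$.

**From cuts to times.** Let $Y_s$, $s\in\mathbb Z$, be the partial sums of the vectors $x_i-\mu$ in the sorted sequence. Choose the indexing and the additive constant so that
$$w_L(c)=\big(Y_{N(c)},\ D(N(c)-n(c-\tfrac12))\big),\qquad N(c)=\sum_u\big(\chi_L(u,c)-\chi_0(u,\tfrac12)\big).$$
For $s=\lfloor n(c-\frac12)\rfloor$ we get $\|Y_s\|\le2\|w_L(c)\|+D$. Each residue $s$ modulo $n$ arises from at least a $1/(2n)$ fraction of the cuts.

Start the output after a uniformly random $s$, so that $S_t=Y_{s+t}-Y_s$. It then suffices to prove $\|w_L(c_L)\|_q\lesssim G$ for a cut $c_L$ chosen uniformly modulo $1$.

**A random path.** Given $c_{l+1}$, let $c_l$ be one of the two cuts bounding its parent, chosen with the interpolation weights. The path is independent of the splitting. Each $c_l$ is uniform modulo $1$. Read forwards, the path is therefore a Markov chain that moves to a cut $c$ inside an adjacent cell with probability $\lambda_c/8$ or $(1-\lambda_c)/8$, according to the side.

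Let $H_l$ be the history of the splitting before step $l$. By (1),
$$w_L(c_L)=\mathbb E\Big[\sum_{l<L}(\beta_l+\nu_l)(c_{l+1})\ \Big|\ H_L,c_L\Big].\tag{2}$$

**A game.** The biases both correct errors and change the law of the splitting. We separate these two roles. An adversary chooses the biases actually used for splitting, from a fine finite grid in $[-\eta,\eta]$. Its moves are recorded in the history, and they determine the centering of $\nu_l$. A player chooses the biases appearing in $\beta_l$, as functions of $H_l$.

Let $W$ be the resulting right side of (2). The player pays $\mathbb E\|W\|^q$. It suffices to guarantee $\|W\|_q\lesssim G$, because against the adversary that rounds the player's biases to the grid we have $\|W-w_L(c_L)\|\le D$.

The payoff is convex in the player's strategy, and the adversary has finitely many pure strategies. By the minimax theorem we may fix a mixed adversary. Applying minimax again, we may fix a dual random vector $y=y(H_L,c_L)$ with $\|y\|_{q'}\le1$, where $1/q+1/q'=1$. We must then make $\mathbb E\langle y,W\rangle\lesssim G$.

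Put $\mathcal F_l=\sigma(H_l,c_0,\dots,c_{l+1})$, $y_l=\mathbb E[y\mid\mathcal F_l]$ and $f_l=y_{l+1}-y_l$. By the Markov property, $y_l$ depends only on $H_l$ and $c_{l+1}$. So the player may choose
$$b_u(c_{l+1})=-\eta\operatorname{sign}\langle y_l,v_u\rangle .$$

Let $I_l$ be the set of items in the parent of $c_{l+1}$, identifying items that differ by a period. Let $J_l$ be the part of $I_l$ sent to the adjacent cell that is the parent of $c_{l+2}$. Then $J_l\subset I_l\cap I_{l+1}$, so
$$h_{J_l}(f_l)\le h_{I_l}(y_l)+h_{I_{l+1}}(y_{l+1}).$$
The noise $\nu_l(c_{l+1})$ has mean zero given $\mathcal F_l$. The last noise term has $L_q$ norm at most $D$ for large $L$, since $\Pr(I_{L-1}\neq\emptyset)\le n8^{1-L}$. Hence
$$\mathbb E\langle y,W\rangle\le D+\sum_{l\le L-2}\mathbb E\Big[\langle f_l,\nu_l(c_{l+1})\rangle-\frac\eta2h_{J_l}(f_l)\Big].\tag{3}$$

**Comparing with random signs.** Given $\mathcal F_l$, consider all couplings of uniform signs $(\epsilon_u)_{u\in I_l}$ with a copy $\tilde f_l$ of $f_l$. Choose one that maximizes
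$$M_l=\sum_{u\in I_l}p_{l,u},\qquad p_{l,u}=\mathbb E[\epsilon_u\langle\tilde f_l,v_u\rangle\mid\mathcal F_l].$$
Each $p_{l,u}$ is nonnegative, since otherwise we could reverse $\epsilon_u$. All distributions here are finitely supported. Linear programming duality gives a function $\psi$ on the conditional support of $f_l$ with
$$M_l=\mathbb E[\psi(f_l)\mid\mathcal F_l]+\mathbb E_\epsilon\max_f\Big(\sum_u\epsilon_u\langle f,v_u\rangle-\psi(f)\Big).$$

Condition further on $c_{l+2}$ and on the adversary's current move. The $\xi_u$ are then independent with mean zero. So are the variables $\xi'_u=\Pr(u\in J_l)-\mathbf 1_{u\in J_l}$, and $\Pr(u\in J_l)\ge1/32$. The bracket in (3) is at most
$$\sum_u\xi_u\langle f_l,v_u\rangle+\frac\eta2\sum_u\xi'_u|\langle f_l,v_u\rangle|-\frac\eta{64}h_{I_l}(f_l).$$
Add and subtract $\psi(f_l)$ in each sum and apply Lemma 7. Each sum then has mean at most $M_l$ given $\mathcal F_l$. Thus
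$$\mathbb E\langle y,W\rangle\le D+\sum_l\mathbb E\Big[2M_l-\frac\eta{64}h_{I_l}(f_l)\Big].\tag{4}$$

**Charging the items that leave.** At least one cell $a'$ adjacent to $c_{l+1}$ receives an inner part of $I_l$. Fix one. Let $\Omega_l$ be the event that $c_{l+2}$ separates the cells $8a'$ and $8a'+1$. Its probability given $\mathcal F_l$ is at least $7/128$. On $\Omega_l$, property (N) gives $I_k\subset I_{l+1}\subset I_l$ for all $k>l$.

Put $K_l=I_l\setminus I_{l+1}$ on $\Omega_l$, and $K_l=\emptyset$ otherwise. These sets are disjoint, and $\bigcup_{k\ge l}K_k\subset I_l$ whenever $K_l\ne\emptyset$. Also $\Pr(u\in K_l\mid\mathcal F_l)\ge1/40$ for every $u\in I_l$.

Given the entire process, draw the pairs $(\epsilon,\tilde f_l)$ from their optimal couplings, independently for different $l$. Since $p_{l,u}\ge0$,
$$\sum_l\mathbb EM_l\le40\sum_l\mathbb E\Big\langle\tilde f_l,\sum_{u\in K_l}\epsilon_uv_u\Big\rangle .$$
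Apply Lemma 8 conditionally, with $\theta=\eta/5120$, and put $R_l=\sum_{u\in K_l}\epsilon_uv_u-\phi_l$. The pairs $(R_l,\tilde f_l)$ are conditionally independent and have mean zero. Therefore
$$\sum_l\mathbb EM_l\le40\theta\sum_l\mathbb Eh_{I_l}(f_l)+40\,\mathbb E\Big\langle\sum_l\tilde f_l,\sum_lR_l\Big\rangle .$$
The first term is cancelled in (4). For the second, $\|\sum R_l\|_q\lesssim G$ by Lemma 8, and $\|\sum\tilde f_l\|_{q'}\lesssim\|y\|_{q'}\le1$ by Fact 6(ii). Hölder's inequality finishes the proof. ■

### 3.3. All times at once in Hilbert space

**Theorem 10** *In Hilbert space, an ordering with $\max_t\|S_t\|\lesssim G$ can be found in randomized polynomial time.*

**Proof sketch.** We must now control every cut, including a cut that stays beside one influential item for many levels. We withdraw the most influential items from the splitting and move them along a fixed schedule. The biases are given by projection, which makes the errors from different levels nearly orthogonal.

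**Proof** Take $v_i=x_i-\mu$, and set
$$m_0=10^6,\quad m=3m_0,\quad\theta=\frac{\eta}{720m},\quad L=\lceil\log_2n\rceil+2,\quad\iota=D^2/L .$$

**Runners.** All items start as *active*. In step $l$, each cell $a$ turns at most $m$ of its active items into *runners* with *anchor* $\tau=(8a+1)8^{-l-1}$. At every level $k>l$, such a runner occupies cell $8^k\tau+3$. In particular it first moves to cell $8a+4$. Different pairs $(l,a)$ have different anchors, so no cell holds more than $m$ runners.

The remaining active items are split. We include the runners' contributions $(\chi_{l+1}-\mathcal S\chi_l)(u,c)\,v_u$ in $\nu_l(c)$, so the recursion in (1) still holds.

**One step.** Let $I$ be the active set of a cell. Let $T$ be the active set of one of the three windows containing that cell. Let $y(\epsilon)$ be $\sum_{u\in I}\epsilon_uv_u$ minus its projection onto $\theta Z(T)$. Define
$$\kappa(I,T)=\mathbb E\|y(\epsilon)\|^2,\qquad p_u=\mathbb E\,\epsilon_u\langle y(\epsilon),v_u\rangle .$$
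The identity minus a convex projection is a monotone map, so $p_u\ge0$. Optimality of the projection and Jensen's inequality give, respectively,
$$p(I)=\theta\,\mathbb Eh_T(y(\epsilon))+\kappa,\qquad\operatorname{dist}(v_u,\theta Z(T))^2\le\kappa\quad(u\in I).\tag{5}$$

We use nonnegative estimates with $\kappa\le\hat\kappa\le\kappa+\iota$ and $\sum_u|\hat p_u-p_u|\le\iota$. For each of the three windows, the $m_0$ items of $I$ with largest $\hat p_u$ become runners. If $|I|\le m_0$, all do. Let $I'$ be the rest of $I$.

Choose the biases so that $-\beta_l(c)$ is the projection of $\mathcal S\nu_{l-1}(c)$ onto $\eta Z(I')$, where $\nu_{-1}=0$. Call $e_l=\mathcal S\nu_{l-1}+\beta_l$ the *residual*. A split of $I'$ is *good* if the following hold for all three $T$, all eight cuts $c$ and all nine parts $J$:

- (a) $\operatorname{dist}(\sum_{u\in I'}\xi_u(c)v_u,\theta Z(T))\le20\sqrt{\hat\kappa}$.
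- (b) $|h_J(y)-\mathbb Eh_J(y)|\le\theta h_T(y)+20\sqrt{\hat\kappa}\,\|y\|$ for all $y$.
- (c) $\hat p(J\cup(I\setminus I'))\ge\hat p(I)/64$.
- (d) $|J|\le|I|/4$.

Apply Lemma 7 on the unit ball, with $\psi=\theta h_T$ and $\Phi(x)=x_+^2$. By Markov's inequality, each of the 78 one-sided conditions in (a) and (b) fails with probability at most $1/400$. The left side of (c) has mean at least $\hat p(I)/32$ and variance at most $\hat p(I)^2/m_0$. So (c) fails with probability at most $27\cdot64^2/m_0$. Similarly (d) fails with probability at most $900/m_0$.

Hence a split is good with probability at least $1/2$. Assume for now that all splits are good. By (d), no item is active at level $L-1$. It therefore suffices to show $\|w_L(x)\|\lesssim G$ for each cut $x$ of level $L$.

**The neighborhood of $x$.** For a function $f$ on the cuts of level $l$, write $\bar f=\mathcal S^{L-l}f(x)$. This is an average over cuts at distance less than $2\cdot8^{-l}$ from $x$. Call the cuts of positive weight *relevant*. Let $T_l$ be the active set of the window of an integer nearest to $8^lx$. This window contains the parents of the relevant cuts of level $l+1$. By (N), $T_{l+1}\subset T_l$.

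Suppose $u$ is already a runner at level $k$. In step $k$ it affects only cuts between $\tau+3\cdot8^{-k-1}$ and $\tau+28\cdot8^{-k-1}$. So it can affect a relevant cut only if
$$8^{-k-1}<x-\tau<30\cdot8^{-k-1}.$$
In that case call $(u,k)$ a *hit*. A runner has at most two hits. The *span* of the hit is the interval $[k_u,k]$, where $k_u$ is the first level at which $u$ is a runner.

The displayed inequality has two consequences. First, $u\in T_{k_u-1}$. Second, each level $l$ lies in at most $8m$ spans, because their anchors belong to $8^{-l}\mathbb Z\cap(x-4\cdot8^{-l},x)$.

For a hit, let $r_{u,k}$ be $v_u$ minus its projection onto $\theta Z(T_k)$. Put
$$\sigma_l^2=\sum_{I}\hat\kappa(I,T_l)+\sum_{\text{hits }(u,l)}\|r_{u,l}\|^2,\qquad s_l=\sum_{k\le l}2^{k-l}\sigma_k,$$
where $I$ runs over the three cells of the window. At most $5m$ runners affect a relevant cut. So (a) and (5) give, for relevant $c$,
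$$\langle y,\nu_l(c)\rangle\le6m\theta\,h_{T_l}(y)+C\sigma_l\|y\|.\tag{6}$$

**The total cost.** We claim that
$$\sum_ls_l^2\lesssim\sum_l\sigma_l^2\lesssim G^2.\tag{7}$$
The first inequality holds because the weights $2^{k-l}$ are summable.

For the second, take the cell $I$ of the window with largest $\kappa(I,T_l)$. One of its nine parts misses the next window. Let $K_l$ be that part together with $I\setminus I'$, so that $K_l\subset T_l\setminus T_{l+1}$. Put $\rho=1/64$. For all $z$ and $y$,
$$\operatorname{dist}(z,\rho\theta Z(T_l))^2\ge2\rho\langle y,z\rangle-2\rho^2\theta h_{T_l}(y)-\rho^2\|y\|^2 .$$
Substituting $y=y(\epsilon)$ and using (c) and (5), we obtain
$$\mathbb E\operatorname{dist}\Big(\sum_{u\in K_l}\epsilon_uv_u,\ \rho\theta Z(T_l)\Big)^2\ge\rho^2\kappa(I,T_l)-\iota .$$
In Hilbert space the summands in Lemma 8 are orthogonal in $L_2$. So the left sides sum to $O(G^2)$.

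Next, color the hits with $8m$ colors so that hits of one color have disjoint spans. If $(u',k')$ follows $(u,k)$ in a color class, then $u'\in T_{k_{u'}-1}\subset T_k$. Lemma 8, with singleton sets, bounds $\sum\|r_{u,k}\|^2$ over each class by $O(G^2)$. This proves (7).

**Neighboring cells are comparable.** Fix $y$. Let $M_l=h_{T_l}(y)$, and let $\Delta_l$ be the largest absolute difference of $h_I(y)$ between adjacent cells of the window. By (b) and (5), each part $J$ of a cell $I$ has $h_J(y)$ within
$$\delta=3\eta M_l+C\sigma_l\|y\|$$
of its nominal value, which is $h_I(y)/8$ or $h_I(y)/16$. Each of the three cells has $h_I(y)\ge M_l/3-\Delta_l$. Hence
$$\Delta_{l+1}\le\frac{\Delta_l}{16}+4\delta,\qquad M_{l+1}\ge\frac{M_l}8-\frac{3\Delta_l}8-6\delta .$$
Since $13.5\eta<1/384$, it follows that
$$\Delta_{l+1}-\frac{M_{l+1}}{12}\le\frac3{32}\Big(\Delta_l-\frac{M_l}{12}\Big)+C\sigma_l\|y\|.$$
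As $\Delta_0=0$, we get $\Delta_l\le M_l/12+Cs_l\|y\|$. Consequently $M_{l+1}\ge M_l/12-Cs_l\|y\|$, and $h_{I'}(y)\ge M_l/5-Cs_l\|y\|$ for each cell of the window at level $l$. Together these give
$$h_{T_{l-1}}(y)\le60\,h_{I'}(y)+Cs_l\|y\|.\tag{8}$$

Now let $e=e_l(c)$ with $c$ relevant and $l\ge1$. Optimality of the projection, (6) and (8) give
$$\|e\|^2+\eta h_{I'}(e)=\langle e,\mathcal S\nu_{l-1}(c)\rangle\le\frac\eta2h_{I'}(e)+Cs_l\|e\|.$$
So $\|e\|\lesssim s_l$ and $h_{I'}(e)\lesssim s_l^2$. Applying (8) once more and averaging yields
$$\|\bar e_l\|^2+h_{T_l}(\bar e_l)\lesssim s_l^2 .\tag{9}$$
This also holds for $l=0$, since $e_0=0$.

**Adding the residuals.** By (1), $\sum_{k\le l}\bar e_k=\bar w_l+\bar\beta_l$. The coefficient $\bar\chi_k(u)\in[0,1]$ of an item changes in step $k$ only if $u\in T_k$ or $(u,k)$ is a hit. A runner that has a hit and has $k_u>l$ belongs to $T_l$. Therefore, for $l<l'$,
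$$\sum_{l<k\le l'}\bar e_k\ \in\ C\,Z(T_l)+\sum_{\text{hits}:\ k_u\le l\le k<l'}\zeta_{u,k}\,r_{u,k},\tag{10}$$
where $\zeta_{u,k}=\bar\chi_{k+1}(u)-\bar\chi_k(u)\in[-1,1]$.

For an interval $A$ of levels, write $s(A)=\sum_{l\in A}s_l^2$. Let $\Lambda$ be the least number with $\|\sum_{l\in A}\bar e_l\|^2\le\Lambda s(A)$ for all $A$. It is finite by (9). Expand the square, apply (9) and (10), and collect the terms belonging to each hit:
$$\Big\|\sum_{l\in A}\bar e_l\Big\|^2\le Cs(A)+2\sum_{\text{hits}:\ k\in A}\|r_{u,k}\|\sqrt{\Lambda\,s(A\cap[k_u,k])}\le\big(C+2\sqrt{8m\Lambda}\big)s(A).$$
The last step uses Cauchy–Schwarz and the bounded overlap of the spans. Hence $\Lambda\lesssim1$.

Finally, $w_L(x)=\sum_{l<L}\bar e_l+\bar\nu_{L-1}$ and $\|\bar\nu_{L-1}\|\le4mD$. By (7), $\|w_L(x)\|\lesssim G$.

**Running time.** There are polynomially many cells in a period. Each projection is a convex quadratic program in the Gram matrix, which is solvable in polynomial time. The quantities $\kappa$ and $p_u$ are means of variables bounded by $n^2D^2$. So sampling gives the required estimates in polynomial time, with exponentially small failure probability.

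Conditions (a), (c) and (d) can be checked directly. We do not know how to check (b), but the proof uses it only when $y$ is one of the residuals $e_l(c)$. So we draw all splits, level by level, and test (b) on the current residuals only. If a cell fails a test, we redraw it and every cell that depends on it, and test again.

A cell depends directly only on cells of the previous level within bounded distance of its position. So it has at most $C_0$ ancestors on each level, for a constant $C_0$. Let $N_a$ and $F_a$ count the draws and the rejections of cell $a$ within any fixed number of rounds. Only splits that are not good are rejected, so $\mathbb EF_a\le\mathbb EN_a/2$. Also $N_a\le1+F_a+\sum_{a'}F_{a'}$, where $a'$ runs over the ancestors of $a$. By induction, $\mathbb EF_a\le(1+C_0)^l$ at level $l$. Since $L=O(\log n)$, polynomially many rounds suffice with probability at least $3/4$.

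For rational input, use basic optimal solutions of the quadratic programs. The numbers at a cell then have a common denominator built from $O(L)$ minors of the centered Gram matrix. Their bit lengths are therefore polynomial. ■

## 4. Lower Bound for the Sampling Problem

**Theorem 11** *In a UMD space, $G\lesssim\alpha_q(\mathcal X)$ for $1<q<\infty$.*

**Proof** Fix $z_0,\dots,z_N\in\mathcal X$. A point in the affine hull of its predecessors admits $r_k=0$, so we may assume affine independence. Let $M$ be a large power of two, and put $\ell_k=M^k$ and $\rho_k=1/(4\ell_k)$. Choose a data set on these points in which $z_k,\dots,z_N$ have total frequency $\rho_k$, for $1\le k\le N$. The mean $z'_k$ of this portion of the data satisfies $\|z'_k-z_k\|\le D/M$.

Suppose that a sampler has $\|S_t\|_q\le\alpha$ for all $t$. Let $t$ be uniform on $\{0,\dots,T-1\}$, where $T$ is a very large power of two. The averages of $S$ over the shrinking dyadic blocks containing $t$ form a martingale. Let $B_k$ be the block of length $2\ell_k$. The martingale difference that follows $B_k$ is $\pm\Delta_k$, where $2\Delta_k$ is the average of $S_{s+\ell_k}-S_s$ over the first half of $B_k$. By the UMD property,
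$$\Big\|\sum_k\epsilon_k\Delta_k\Big\|_q\lesssim\alpha .$$

Let $\Omega_k$ be the event that none of $z_k,\dots,z_N$ occurs during $B_k$. By affine independence, the number of their occurrences up to time $T$ is $\rho_kT$ plus a fixed linear functional of $S_T$. Its expectation is thus $\rho_kT+O(1)$ as $T\to\infty$. There are $T/(2\ell_k)=2\rho_kT$ blocks, so $\Pr(\Omega_k)\ge1/3$ for large $T$.

On $\Omega_k$ we have $\Delta_k\in\frac{\ell_k}2(\operatorname{conv}(z_0,\dots,z_{k-1})-\mu)$. Also $\mu\in\rho_kz'_k+(1-\rho_k)\operatorname{conv}(z_0,\dots,z_{k-1})$. Hence
$$\mathbb E[\mathbf 1_{\Omega_k}\Delta_k]=-\frac{\Pr(\Omega_k)}8\,r'_k\qquad\text{for some }r'_k\in z'_k-\operatorname{aff}(z_0,\dots,z_{k-1}).$$
Multiplying the terms of a random signed sum by scalars in $[-1,1]$ does not increase its $L_q$ norm. This and Jensen's inequality give $\|\sum\epsilon_kr'_k\|_q\lesssim\alpha$.

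Put $r_k=r'_k+z_k-z'_k$. By Fact 6(i), $\|\sum g_kr_k\|_2\lesssim\alpha+ND/M$. Now let $M\to\infty$. ■

**Proof** (of Theorems 4 and 5). Theorems 9 and 11 give Theorem 4. Repeating the ordering of Theorem 10 shows $\alpha_\infty\lesssim G$ in Hilbert space, while $G\lesssim\alpha_2\le\alpha_\infty$. The formula in terms of widths is proved in Appendix B. ■

## 5. Conclusions

### 5.1. Remarks

For a kernel, take $\mathcal X$ to be the image of its feature map. The Sobolev kernel of order $s>d/2$ on $[0,1]^d$ has $d_k=O(k^{1/2-s/d})$, and the Gaussian kernel has faster decay (Wendland (2005)). So for the Gaussian kernel, and for $s>d$, our algorithm has error $O(1/t)$ with a constant independent of the data.

A general target distribution on $\mathcal X$ in Hilbert space can be handled up to any horizon $T$. Draw $T^2$ independent points, whose mean has expected error at most $D/T$, and order them.

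### 5.2. Open questions

Outside Hilbert space we control every moment of the error at each time. We do not control the maximum over all times, and the proof gives no efficient algorithm. We expect that $\alpha_\infty\asymp G$ in every UMD space.

Theorem 4 does not apply with dimension-free constants to $\ell_1$ or $\ell_\infty$. We do not know what should replace $G$ there.

Our bounds are tight for the worst data set drawn from $\mathcal X$, and a particular data set may be much easier. The constants and the exponent in the running time are also far too large for practical use.

## References

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. In *ICML*, 2012.

W. Banaszczyk. On series of signed vectors and their rearrangements. *Random Structures and Algorithms*, 40, 2012.

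G. Chaikin. An algorithm for high-speed curve generation. *Computer Graphics and Image Processing*, 3, 1974.

Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In *UAI*, 2010.

S. Chobanyan. Convergence a.s. of rearranged random series in Banach space and associated inequalities. In *Probability in Banach Spaces 9*, 1994.

M. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX*, 2016.

D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. In *FOCS*, 2018.

R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37, 2013.

K. Dutta, A. V. Jha, and H. Jiang. Near-optimal constructive bounds for $\ell_2$ prefix discrepancy and Steinitz problems via affine spectral independence. arXiv:2604.13355, 2026.

R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 25, 2024.

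N. Harvey and S. Samadi. Near-optimal herding. In *COLT*, 2014.

T. Hytönen and M. Veraar. $R$-boundedness of smooth operator-valued functions. *Integral Equations and Operator Theory*, 63, 2009.

T. Hytönen, J. van Neerven, M. Veraar, and L. Weis. *Analysis in Banach Spaces*, volumes I and II. Springer, 2016–17.

T. McConnell. Decoupling and stochastic integration in UMD Banach spaces. *Probability and Mathematical Statistics*, 10, 1989.

A. Nikolov and K. Talwar. Approximating hereditary discrepancy via small width ellipsoids. In *SODA*, 2015.

OpenAI. The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math, 2026.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Mathematics 1206*, 1986.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 16, 2015.

K. F. Roth. On irregularities of distribution. *Mathematika*, 1, 1954.

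M. Russo and J. Wei. The online Steinitz problem. arXiv:2610.16715, 2026.

E. Steinitz. Bedingt konvergente Reihen und konvexe Systeme. *J. Reine Angew. Math.*, 143, 1913.

M. Welling. Herding dynamical weights to learn. In *ICML*, 2009.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## Appendix A. Proof of Lemma 8

List the vectors as $v_1,\dots,v_N$, with those of $K_r$ first and those of $K_1$ last. Let $V:\mathbb R^N\to\mathcal B$ have these columns. For any such map $R$, write $\ell(R)=\|Rg\|_2$. Euclidean norms are denoted by $|\cdot|$.

For $0<\gamma\le1$, let $\mathcal P_\gamma$ be the set of strictly upper triangular $N\times N$ matrices with operator norm at most $4$ and with all rows of length at most $2\gamma$. This set is compact and convex.

We begin with a Euclidean statement. Its determinant count resembles the analysis of online row sampling (Cohen et al. (2016)).

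**Lemma 12** *Let $U$ have Euclidean columns $u_1,\dots,u_N$. Let $\delta_k(U)$ be the infimum of $\max_i\operatorname{dist}(u_i,F)$ over linear subspaces $F$ of dimension at most $k$. Then some $P\in\mathcal P_\gamma$ satisfies*
$$\sum_i|u_i-UPe_i|\lesssim\gamma^{-16}\sum_{k\ge0}\delta_k(U).$$

**Proof** Assume $\delta_0>0$. Put $\lambda_s=4^{-s}\delta_0^2/\gamma^2$, and choose $S$ with $N\sqrt{\lambda_S}\le\delta_0$. We assign the indices, in order, to classes $0,\dots,S$. Let $M_s$ be the current sum of $u_ju_j^{\mathsf T}$ over class $s$, with $M_{-1}=0$. Assign $i$ to the largest $s\le S$ for which
$$u_i^{\mathsf T}(\lambda_sI+M_s+\gamma^2M_{s-1})^{-1}u_i\le\gamma^2.\tag{11}$$
The value $s=0$ always qualifies.

**Constructing $P$.** Fix $s$. Put $\tilde u_j=u_j$ on class $s$ and $\tilde u_j=\gamma u_j$ on class $s-1$. Orthogonalize the vectors $(e_j,\tilde u_j/\sqrt{\lambda_s})$ in order, without normalizing. For $i$ in class $s$ the result is
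$$\Big(e_i-\sum_{j<i}c_{ji}e_j,\ \ \lambda_s^{-1/2}\Big(u_i-\sum_{j<i}c_{ji}\tilde u_j\Big)\Big).$$
Its squared length is $1$ plus the left side of (11), and so at most $1+\gamma^2$. Set $P_{ji}=c_{ji}$ for $j$ in class $s$, and $P_{ji}=\gamma c_{ji}$ for $j$ in class $s-1$. Then $|u_i-UPe_i|\le\sqrt{\lambda_s}$.

By orthogonality, the first components of these vectors form a matrix of norm at most $\sqrt{1+\gamma^2}$. A row from class $s$ contains an entry $1$, so its other entries have squares summing to at most $\gamma^2$. A row from class $s-1$ has squared length at most $2$.

Thus every row of $P$ has squared length at most $3\gamma^2$. With respect to the classes, $P$ is block bidiagonal. Its diagonal blocks have norm at most $1+\sqrt2$, and its other blocks at most $\sqrt2$. So $P\in\mathcal P_\gamma$.

**Counting the classes.** Let class $s<S$ have $n_s$ members. Each of them failed (11) for $s+1$. So each multiplied $\det(I+\gamma^2M_s/\lambda_{s+1})$ by at least $1+\gamma^4$.

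The eigenvalues of the final $M_s$ beyond the $j$ largest sum to at most $n_s\delta_j^2$. Hence its $k$th eigenvalue is at most $2n_s\delta_{\lfloor k/2\rfloor}^2/k$. Put $a_{k,s}=(\delta_{\lfloor k/2\rfloor}^2/\lambda_{s+1})^{1/4}$. Using $\ln(1+z)\le8z^{1/8}$ and Cauchy–Schwarz,
$$\gamma^4n_s\lesssim\sum_{k\le n_s}(n_s/k)^{1/8}a_{k,s}^{1/2}\lesssim\Big(n_s\sum_{k\le n_s}a_{k,s}\Big)^{1/2}.$$
So $2\tau n_s\le\sum_{k\le n_s}a_{k,s}$ for some $\tau\asymp\gamma^8$. Discarding the terms below $\tau$ leaves $\tau n_s\le\sum_{k:\,a_{k,s}\ge\tau}a_{k,s}$.

Now $\sqrt{\lambda_{s+1}}\,a_{k,s}=\delta_{\lfloor k/2\rfloor}/a_{k,s}$, and $a_{k,s}$ grows geometrically in $s$. It follows that $\sum_{s<S}n_s\sqrt{\lambda_s}\lesssim\tau^{-2}\sum_k\delta_k$. Class $S$ contributes at most $\delta_0$. ■

**Lemma 13** *Some $P\in\mathcal P_\gamma$ satisfies $\ell(V-VP)\lesssim\gamma^{-16}G$.*

**Proof** Let $\mathcal A$ be the set of linear maps $A:\mathcal B\to\mathbb R^N$ with $\operatorname{tr}(AR)\le\ell(R)$ for all $R$. Minimax and Lemma 12 give
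$$\min_P\ell(V-VP)=\max_{A\in\mathcal A}\min_P\operatorname{tr}(AV-AVP)\lesssim\gamma^{-16}\max_{A\in\mathcal A}\sum_k\delta_k(AV).\tag{12}$$

Fix $A\in\mathcal A$. Testing on maps of rank one shows $\|A\|\le1$, so $\delta_0(AV)\le G$. Choose $z_0,z_1,\dots$ greedily among the $v_i$, so that $Az_k$ maximizes the distance $\rho_k$ from $\operatorname{aff}(Az_0,\dots,Az_{k-1})$. Then $\delta_k(AV)\le\rho_k$ for $k\ge1$.

Let $f_k$ be the corresponding orthonormal Gram–Schmidt directions, for $\rho_k>0$. Every $r_k\in z_k-\operatorname{aff}(z_0,\dots,z_{k-1})$ has $\langle f_k,Ar_k\rangle=\rho_k$. So
$$\sum_k\rho_k=\operatorname{tr}\Big(A\sum_kr_kf_k^{\mathsf T}\Big)\le\Big\|\sum_kg_kr_k\Big\|_2 .$$
The infimum of the right side is at most $G$. ■

**Proof** (of Lemma 8). We may assume that $\theta\le1$ and that $q$ is large enough for Fact 6(iii). The matrix $P$ supplies correcting coefficients that are usually small. We truncate them and correct the excess recursively.

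Let $\gamma>0$ be small. Let $P_s$ be given by Lemma 13 with parameter $\gamma8^{-s}$, and put $R_s=V-VP_s$ and $\theta_s=\theta2^{-s-2}$. For each $l$, let $x^{l,0}$ be the restriction of a Gaussian vector $g$ to $K_l$. Obtain $b^{l,s}$ by clipping each coordinate of $P_sx^{l,s}$ to $[-\theta_s,\theta_s]$, and set
$$x^{l,s+1}=P_sx^{l,s}-b^{l,s}.$$
By strict triangularity, $x^{l,N}=0$. With $b^l=\sum_sb^{l,s}$ we obtain
$$Vx^{l,0}-Vb^l=\sum_sR_sx^{l,s}.\tag{13}$$
The coordinates of $b^l$ are at most $\theta/2$ in absolute value. They vanish from the last index of $K_l$ onwards.

Each $x^{l,s}$ is an odd, $4^s$-Lipschitz function of $(g_u)_{u\in K_l}$. Almost everywhere, row $j$ of its Jacobian $J$ vanishes where $x_j^{l,s}=0$. Hence
$$JJ^{\mathsf T}\preceq16^s\operatorname{diag}\big(\mathbf 1[x_j^{l,s}\ne0]\big).\tag{14}$$

Let $N_{j,s}$ be the number of $l$ with $x_j^{l,s}\ne0$, and put $\pi_s=\max_j\mathbb EN_{j,s}$. Then $\pi_0=1$. Chebyshev's inequality, the Gaussian Poincaré inequality and (14) give
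$$\Pr(x_j^{l,s+1}\ne0)\le\theta_s^{-2}16^s\sum_i(P_s)_{ji}^2\Pr(x_i^{l,s}\ne0).$$
Summing over $l$ yields $\pi_s\le(64\gamma^2/\theta^2)^s\le1$. Since $N_{j,s}$ is a sum of independent indicators with mean at most $\pi_s$, we get $\mathbb EN_{j,s}^{q/2}\lesssim\pi_s$.

Convex functions of a centered Gaussian vector increase in mean with its covariance. So Fact 6(iv), (14) and Fact 6(iii) imply
$$\Big\|R_s\sum_lx^{l,s}\Big\|_q\lesssim4^s\Big\|\sum_jg'_j\sqrt{N_{j,s}}\,R_se_j\Big\|_q\lesssim4^s\pi_s^{1/q}(8^s/\gamma)^{16}G .$$
Choose $\gamma$ so that $4\cdot8^{16}(64\gamma^2/\theta^2)^{1/q}=1/2$. Then the sum of (13) over $l$ has $L_q$ norm at most $C_\theta G$.

Finally, put $\epsilon_u=\operatorname{sign}g_u$ and $\phi_l=\sqrt{\pi/2}\;\mathbb E[Vb^l\mid\epsilon]$. Since $\mathbb E[g\mid\epsilon]=\sqrt{2/\pi}\,\epsilon$, Jensen's inequality completes the proof. ■

## Appendix B. The Gram–Schmidt width in Hilbert space

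We show that $G^2\asymp\sum_kd_k(\mathcal X)^2$. DeVore et al. (2013) prove related comparisons between greedy residuals and widths.

Choose each $z_k$ nearly as far as possible from the affine hull of its predecessors. That hull has dimension at most $k-1$, so $G^2\ge\sum_kd_k^2$.

Conversely, fix $z_0,\dots,z_N$ and let $V$ have columns $z_k-z_0$. Then $\delta_k(V)\le2d_k$. For $P\in\mathcal P_1$, the columns of $V-VP$ are admissible residuals in Definition 3.

In Hilbert space, $\mathcal A$ is the unit ball of the Hilbert–Schmidt norm. If $A$ has singular values $a_0\ge a_1\ge\cdots$, then $\delta_{2k}(AV)\le a_k\delta_k(V)$. By Cauchy–Schwarz,
$$\sum_k\delta_k(AV)\le4\Big(\sum_kd_k^2\Big)^{1/2}\qquad(A\in\mathcal A).$$
Inequality (12) with $\gamma=1$ now gives $G\lesssim(\sum_kd_k^2)^{1/2}$. ■
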